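# POLYNOMIAL-TIME NODE CLASSIFICATION WITH UNKNOWN GAUSSIAN FEATURES: A DEFINITENESS CONDITION ON THE GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider node classification with $K$ classes, each with its own unknown Gaussian feature distribution. From features alone, this problem is superpolynomially hard for statistical query algorithms. We show that one condition on the graph removes the barrier: the covariance of the labels across edges, or across two-step paths, is definite. The graph may be fixed, sparse and heterophilic, with an unknown pattern of connections between classes. Given polynomially many well-spread node pairs and no labels, we compute a $K$-dimensional embedding of which the Bayes posterior is approximately a linear function. No separation is needed. The cost is polynomial in the dimension, the inverse class proportions, the inverse definiteness margin and the logarithm of the parameter range.

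We apply this to stochastic block models with comparable edge probabilities and a nonsingular connection matrix. If the model parameters are bounded by a small power of the number of nodes and the feature Bayes error is polynomially small, we achieve perfect classification whenever an estimator that knows the model can. Finally, a statistical query lower bound shows that full rank cannot replace definiteness.

## 1 INTRODUCTION

In transductive node classification we observe a graph $\mathcal G=(\mathcal V,\mathcal E)$, a feature vector at every node, and the labels of a set $\mathcal V_{\rm train}$. The task is to label the remaining nodes. Anonymous (n.d.) asks when the graph provably helps, and gives a convex program that can use both sources for perfect recovery. Its running example assigns each class a Gaussian with its own unknown covariance. Its recovery conditions require dense graphs, and its complexity bound counts calls to an optimization oracle.

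With many classes, this example hides a computational obstacle. The features may determine every label and yet appear to be intractable, because learning Gaussian mixtures is hard (Diakonikolas et al., 2017; 2025). A sparse graph, in turn, may leave almost all nodes isolated. Neither source then supplies an initial partition for the other to refine.

We show that the two sources together are tractable. The graph need not classify any node. It only has to reveal which linear combinations of given feature functions have class-dependent means.

Our contributions are the following.

- For any fixed graph with enough well-spread pairs and a definite label covariance, we learn the Bayes posterior of arbitrary Gaussian classes up to a linear map, in polynomial time and without labels (Theorem 4.3).
- For nonsingular block models with up to $n^c$ classes, comparable edge probabilities and polynomially small feature Bayes error, we reach the information-theoretic limit of perfect classification in polynomial time (Theorem 4.4).
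- We construct a matching whose label matrix has full rank, but which is useless to statistical query algorithms (Theorem 5.1).

## 2 RELATED WORK

**Covariate-assisted graph clustering.** The contextual block model was introduced by Deshpande et al. (2018). Exact recovery with node attributes is studied by Braun et al. (2022), Dreveton et al. (2023) and Asadi et al. (2026), and deterministic guarantees by Shahriari-Mehr et al. (2025). These works do not give a polynomial-time guarantee for polynomially many classes with unknown, class-dependent covariances.

**Gaussian mixtures.** For general covariances in dimension $m$, the algorithms of Moitra & Valiant (2010) and Bakshi et al. (2022) have an exponent of $m$ that grows with $K$. Statistical query algorithms need complexity $m^{\Omega(\log K)}$ even for equal weights (Diakonikolas et al., 2025). Polynomial time is known for special families, including spherical mixtures (Li & Liu, 2022; Diakonikolas & Kane, 2024; Tuan & Hiep, 2026) and mixed linear regression (Cao et al., 2027).

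**Learning from related samples.** Contrastive objectives yield representations suited to linear classification, provided they can be optimized over a rich function class (HaoChen et al., 2021; Tosh et al., 2021). Closest to our setting, Bansal et al. (2025) show that noisy same-class pairs identify the Fisher subspace of Gaussians with a shared covariance. We allow different covariances and an unknown joint law of the two labels, and we bound the running time. The value of two-step neighbors in the absence of homophily was emphasized by Altenburger & Ugander (2018).

**Borrowed ideas.** Repeatedly enlarging a function space and compressing it comes from Li & Liu (2022) and Diakonikolas & Kane (2024). Our stopping condition is a form of low-degree multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Splitting a density ratio into small steps appears in Rhodes et al. (2020). The lower bound adapts the construction and method of Diakonikolas et al. (2017).

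## 3 NODE CLASSIFICATION VIA EXCHANGE IDENTITIES

Let $P_k$ be the feature density of class $k$, and let $w_k$ be its share of the nodes. Put $P=\sum_kw_kP_k$, $p_k=P_k/P$ and $p=(p_k)_k$. The posterior probability of class $k$ is $w_kp_k(x)$.

**Regression without labels.** To regress $p$ on a vector of functions $\Phi$, one needs the matrix $A$ with rows $\mathbb E_{P_k}\Phi^\top$. Pairs of related nodes give $A^\top TA$ instead, for an unknown matrix $T$. If $T\succ0$, this determines $T^{1/2}A$ up to an orthogonal map. We can therefore solve the regression up to a change of basis, keep the resulting $K$ functions, form new functions from their products, and repeat. The difficulty is to show that this process can stall only near the true posterior.

**Exchanging two samples.** With $\psi=P_k/P_l$, the posterior satisfies
$$p_k(x)\,p_l(x')=\frac{\psi(x)}{\psi(x')}\,p_k(x')\,p_l(x).\tag{1}$$
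A stalled predictor inherits the linear identities of its target whose coefficients are low-degree polynomials. The coefficient in (1), however, is an unknown exponential.

We therefore perform the exchange gradually. Three independent samples of any Gaussian keep their joint law when mixed by a rotation about the axis $(1,1,1)$, and the rotation by $2\pi/3$ permutes them. Along this rotation, (1) splits into small steps with nearly polynomial coefficients. We set up a regression for each step. Chaining the steps recovers (1) for the predictor, and this forces the predictor to be the posterior.

## 4 PERFECT RECOVERY

We first describe the target, then the model, and then the results.

### 4.1 Ideal Solution

The ideal embedding of node $v$ is $p(x_v)$. The *feature Bayes error* is
$$\mathrm{err}_{\rm f}=1-\int\max_k w_kP_k(x)\,dx.$$
When it is small, most nodes of class $k$ have $p(x_v)\approx e_k/w_k$. Any well-conditioned linear image of this embedding then reveals the partition.

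### 4.2 Our Model

#### 4.2.1 Graph

The graph has $n$ nodes with labels $y_v\in[K]$. Both the graph and the labels are fixed and arbitrary. A *pair family* $\mathcal F$ is a multiset of ordered pairs of distinct nodes, closed under reversal and computed from the graph. The main examples are the edges and the endpoints of two-step paths.

For $(u,v)$ uniform in $\mathcal F$, define
$$J_{kl}=\Pr(y_u=k,\ y_v=l),\qquad \Gamma=J-J\mathbf 1\mathbf 1^\top J,\qquad n_{\rm eff}=\frac1{\max_i\Pr(u=i)}.$$

**Assumption 4.1 ($\sigma$-definiteness).** For some $\sigma\in(0,1]$ and a sign $\varsigma\in\{\pm1\}$, we have $\varsigma\,c^\top\Gamma c\ge\sigma|c|^2$ for all $c\perp\mathbf 1$.

Since $c^\top\Gamma c=\min_t(c-t\mathbf 1)^\top J(c-t\mathbf 1)$,
$$J\succeq\sigma I\quad\Longrightarrow\quad\text{Assumption 4.1 with }\varsigma=1.\tag{2}$$
For example, the edges qualify whenever $J_{kk}\ge\sigma+\sum_{l\ne k}J_{kl}$ for every $k$. Appendix B.3 shows that two-step paths qualify in nonsingular block models, whether homophilic or not.

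#### 4.2.2 Node-Specific Vectors

**Assumption 4.2 (Gaussian features).** Given the graph and labels, the features are independent, with $x_v\sim P_{y_v}=\mathcal N(\mu_{y_v},\Sigma_{y_v})$ on $\mathbb R^m$. For some $b\ge1$, all classes satisfy $|\mu_k|\le2^b$ and $4^{-b}I\preceq\Sigma_k\preceq4^bI$.

Our bounds are polynomial in $b$, so exponentially large condition numbers are allowed.

### 4.3 Main Result

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Suppose Assumptions 4.1 and 4.2 hold, and let the integer $N$ satisfy*
$$N\ge\frac{Cmb}{\sigma w_{\min}},\qquad n_{\rm eff}\ge N^C.$$
*An algorithm given $\mathcal F$, the features, $K$, $N$ and $\varsigma$, but no labels, achieves the following.*

1. ***Arbitrary overlap.*** *In $N^C$ operations it computes a map $F:\mathbb R^m\to\mathbb R^K$ that can be evaluated in $N^C$ operations. With probability at least $1-1/N$, some matrix $L$ with singular values in $[1,\sqrt N]$ satisfies*
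$$\int|p-LF|\,dP\le N^{-30}.\tag{3}$$
2. ***Small overlap.*** *If also $N\ge\log n$ and $\mathrm{err}_{\rm f}\le N^{-30}$, then in $nN^C$ operations it outputs the true partition of all nodes with probability at least $1-C/N-Cn\,\mathrm{err}_{\rm f}$.*

*Proof.* See Appendices A, B.1 and B.2. □

In Theorem 4.3 the graph helps only with computation. The next result also uses its statistical evidence in full.

Let the labels be independent with law $\pi$. Given the labels, each edge $\{u,v\}$ is present independently with probability $B_{y_uy_v}$, and the features follow Assumption 4.2. The labels of a fixed set of at least $\pi_{\min}^{-1}\log n$ nodes are revealed. Let $\mathrm{fail}^*$ be the least possible probability of misclassifying some node, over all estimators that know $\pi$, $B$ and every $P_k$ and have unlimited time.

**Theorem 4.4.** *For all $\alpha\in(0,1]$ and $\Lambda\ge1$ there are $c,C'>0$ with the following property. Suppose that*

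- *$m,\ b,\ 1/\pi_{\min}\le n^c$;*
- *all $B_{kl}$ lie in $[\beta/\Lambda,\beta]$, where $n^{-c}\le n\beta\le n^c$;*
- *the least singular value of $B$ is at least $n^{-c}\beta$;*
- *the feature Bayes error under the prior $\pi$ is at most $n^{-\alpha}$.*

*Then a polynomial-time algorithm, given only the data, $K$ and $c$, satisfies*
$$\Pr(\text{some node is misclassified})\le C'\,\mathrm{fail}^*+o(1).$$

*Proof.* See Appendix B.3. □

In this range, perfect classification is therefore efficient whenever it is possible. The theorem allows the features alone to make $n^{1-\alpha}$ errors. The graph first makes the feature distributions learnable, and the learned features then make the edges usable as evidence.

## 5 COMPLEXITY ANALYSIS AND ALGORITHMIC SOLUTIONS

We count real arithmetic operations and allow standard matrix decompositions and Gaussian sampling.

**Algorithm 1**

1. Start with one large ball as a rough enclosure of every class.
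2. For $s=4^N,4^N/2,\dots,4^{-N},0$, add $\mathcal N(0,sI)$ noise to fresh features, and:
   - run the regressions of Appendix A.3 to obtain $F$;
   - replace the enclosing ellipsoids as in Appendix A.5.
3. Cluster a random sample of nodes by $F$, fit one Gaussian per cluster, and classify the other nodes.
4. In a block model, estimate $B$ and rescore each node once using its edges.

One might expect that a label matrix $J$ of full rank would suffice. For statistical query algorithms it does not. A *statistical query* with tolerance $\tau$ returns, to within $\tau$, the mean of a chosen $[-1,1]$-valued function of the two feature vectors of a random pair.

**Theorem 5.1.** *Let $m$ be large and $K=\lceil\log m\rceil$. There is a symmetric joint law $J$ on $[K]^2$ with marginals at least $m^{-3}$ and singular values at least $m^{-6}$, and there is a finite family of Gaussian class models with $b=O(\log m)$ and $\mathrm{err}_{\rm f}\le e^{-m}$, such that the following holds. For all but an $o(1)$ fraction of the models, any given algorithm making $2^{m^{1/5}}$ queries of tolerance $m^{-K/10}$ to $\sum_{k,l}J_{kl}P_k\otimes P_l$ can be answered exactly as for $\mathcal N(0,I_{2m})$.*

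*Proof.* See Appendix C. □

A perfect matching whose label pairs are drawn from $J$ supplies only such pairs. On these instances, statistical query algorithms cannot even detect the classes, with or without the matching. Any sufficiently large definite graph on the same features gives perfect recovery by Theorem 4.3.

**Conclusion.** A definite label covariance suffices to make arbitrary Gaussian classes learnable in polynomial time. We do not claim that it is necessary. Our exponents are large, and the lower bound concerns only statistical query algorithms.

## REFERENCES

K. Altenburger and J. Ugander. Monophily in social networks introduces similarity among friends-of-friends. *Nature Human Behaviour*, 2018.

Anonymous. Bounds on perfect node classification: A convex graph clustering perspective. Manuscript under review, n.d.

A. Asadi, A. Davoodi, R. Javadi, and F. Parvaresh. Exact recovery in the data block model. arXiv:2602.05852, 2026.

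A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, and S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. *STOC*, 2022.

P. Bansal, A. Kavis, and S. Sanghavi. Understanding contrastive learning via Gaussian mixture models. *NeurIPS*, 2025.

G. Braun, H. Tyagi, and C. Biernacki. An iterative clustering algorithm for the contextual stochastic block model with optimality guarantees. *ICML*, 2022.

Y. Cao, H. Qi, and H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967, 2027.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.

Y. Deshpande, S. Sen, A. Montanari, and E. Mossel. Contextual stochastic block models. *NeurIPS*, 2018.

I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

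I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

I. Diakonikolas, D. Kane, S. Karmalkar, J. Lee, and T. Pittas. On learning parallel pancakes with mostly uniform weights. arXiv:2504.15251, 2025.

M. Dreveton, F. Fernandes, and D. Figueiredo. Exact recovery and Bregman hard clustering of node-attributed stochastic block model. *NeurIPS*, 2023.

P. Gopalan, M. Kim, M. Singhal, and S. Zhao. Low-degree multicalibration. *COLT*, 2022.

J. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

J. Li and A. Liu. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

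A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.

R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 1970.

B. Rhodes, K. Xu, and M. Gutmann. Telescoping density-ratio estimation. *NeurIPS*, 2020.

F. Shahriari-Mehr, J. Aliakbari, A. Graell i Amat, and A. Panahi. When graph structure provably helps classification: Non-asymptotic recovery guarantees. arXiv:2508.20231, 2025.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 1975.

C. Tosh, A. Krishnamurthy, and D. Hsu. Contrastive learning, multi-view redundancy, and linear models. *ALT*, 2021.

D. N. Tuan and D. Q. Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

## MATHEMATICAL NOTATION

We identify distributions with their densities and write $|\cdot|$ for the Euclidean norm. Put $|d|_k=|\Sigma_k^{-1/2}d|$ and $\mathcal B_k(r)=\{x:|x-\mu_k|_k\le r\}$.

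For $Z=(z_1,z_2,z_3)$ and $\mathbf k\in[K]^3$, put $P_{\mathbf k}(Z)=\prod_iP_{k_i}(z_i)$. Define $p_{\mathbf k}$ and $f_{\mathbf k}$ in the same way, and write $P^3=P^{\otimes3}$.

Throughout, $N$ exceeds a sufficiently large absolute constant, and $m,b,K,1/w_{\min}\le N$. We set $M=N^{80}$. The relation $X\lesssim Y$ means $X\le M^{C}Y$ for an absolute $C$ that does not depend on the constant $\kappa$ introduced below.

## A PROOF OF THEOREM 4.3, PART 1

### A.1 Proof Overview

Given a rough ellipsoid around each class, we run three regressions until none can make progress (A.3). Their optimality conditions force the first predictor to be the posterior (A.4). They also produce new ellipsoids (A.5), which let us halve the added noise and continue.

### A.2 Problem Setup

**Signed pairs.** Let $T=\frac13(\varsigma\Gamma+ww^\top)$. For $c=c_0+t\mathbf 1$ with $c_0\perp\mathbf 1$,
$$3c^\top Tc\ge\sigma|c_0|^2+(w^\top c)^2,\qquad |c|^2\le3K\big(|c_0|^2+(w^\top c)^2\big).$$
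Also $\|\Gamma\|\le1$. Hence $N^{-1}I\preceq T\preceq I$.

Draw one of the following three objects, each with probability $1/3$:

- a pair from $\mathcal F$, with sign $\omega=\varsigma$;
- the first nodes of two independent pairs, with $\omega=-\varsigma$;
- two uniform nodes, with $\omega=1$.

We make $N^{O(1)}$ draws in total, including draws of single uniform nodes. Since $n\ge n_{\rm eff}\ge N^C$, no node is drawn twice, except with probability $N^{-2}$. At this cost we may assume that every draw has fresh features. We thus have independent samples from $P$, and independent *signed pairs* $(\omega,x,x')$ with
$$\mathbb E[\omega\,\phi(x)\phi'(x')]=\sum_{k,l}T_{kl}\,\mathbb E_{P_k}\phi\;\mathbb E_{P_l}\phi'.\tag{4}$$

**Covers.** A *cover* is a list of at most $N^2$ ellipsoids $E=\{x:|A_E(x-c_E)|\le1\}$ in which every class $k$ has a member $E_k$ with
$$\mathcal B_k(N)\subseteq E_k\subseteq\mathcal B_k(M).\tag{5}$$
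The algorithm does not know which member this is. Note that $P_k(E_k^c)\le e^{-N}$.

**Proposition A.1.** *Given a cover, with $N^{O(1)}$ operations and draws and with probability $1-O(N^{-4})$, we can compute a map $F$ as in Theorem 4.3(1) and a cover satisfying (5) with $M/2$ in place of $M$.*

This implies the theorem. Adding noise replaces $\Sigma_k$ by $\Sigma_k+sI$. At $s=4^N$, the ball of radius $2N\sqrt s$ about the origin is a cover. From one value of $s$ in Algorithm 1 to the next, each covariance decreases, by a factor of at most two. The returned cover is therefore a cover at the next level. There are $4N+2$ levels, and the last has $s=0$.

### A.3 Proof Elements

**Maps.** Put $\ell=M^{10}$, $\eta=1/\ell$ and $d=z_2-z_3$. For $0\le j\le\ell$, let $R_j$ mix the three entries of $Z$ by the rotation of $\mathbb R^3$ about $(1,1,1)$ through the angle $2\pi j/(3\ell)$. Orient it so that $R_\ell Z=(z_2,z_3,z_1)$. These maps preserve $\sum z_i$ and $\sum z_iz_i^\top$. Therefore
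$$P_k^{\otimes3}(R_jZ)=P_k^{\otimes3}(Z)\qquad\text{for all }k,j.\tag{6}$$
We also use the shear $SZ=(z_1+\eta d,z_2,z_3)$. All maps in $\mathcal R=\{R_0,\dots,R_\ell,S\}$ preserve Lebesgue measure.

**Targets.** Let $Q$ be the law of $R^{-1}X$, where $X\sim P^3$ and $R$ is uniform in $\mathcal R$. Its density is the average of $P^3(RZ)$ over $R$, so $P^3\le|\mathcal R|\,Q$. Define
$$h_{\mathbf k,R}(Z)=P_{\mathbf k}(RZ)/Q(Z),\qquad \bar h=P^3/Q.$$
The three regressions are as follows.

| Predictor | Measure | Target |
|---|---|---|
| $F(x)\in\mathbb R^K$ | $P$ | $T^{1/2}p(x)$ |
| $G(Z,R)\in\mathbb R^{K^3}$ | $Q\otimes\mathrm{Unif}(\mathcal R)$ | $(T^{1/2})^{\otimes3}(h_{\mathbf k,R}(Z))_{\mathbf k}$ |
| $\bar G(Z)\in\mathbb R$ | $Q$ | $\bar h(Z)$ |

All targets have norm at most $H=N^3|\mathcal R|$.

Lemma A.3 applies to each regression. For the first, (4) provides the required random matrices. For the second, three signed pairs give two triples $X,X'$, and we use
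$$\omega_1\omega_2\omega_3\,\Phi(R^{-1}X,R)\,\Phi(R'^{-1}X',R')^\top$$
with independent uniform $R,R'$. For the third, we use two independent samples of $P^3$.

**Dictionary.** Put $\epsilon=M^{-\kappa}$, where $\kappa$ is a large absolute integer. We have $e^{-N}\le\epsilon$. Given the current predictors, the *basic functions* of $Z$ are:

- the coordinates of $F(z_i)/H$, $G(Z,R)/H$ and $\bar G(Z)/H$, for all $i$ and $R$;
- the indicator of $|\bar G(Z)|\le\epsilon^{1/8}$;
- for every listed $E$, the coordinates of $A_E(z_i-c_E)/M^2$ and $A_Ed/M^2$, clipped to $[-1,1]$;
- for every listed $E$, the indicators $\mathbf 1\{z_i\in E\}$ and $\iota_E=\mathbf 1\{|A_E(z_1-c_E)|\le2,\ |A_Ed|\le M^2\}$;
- the indicator $\chi$ that $|A_Ed|\le M^2$ for every listed $E$ containing $z_1$ or $z_1+\eta d$.

The dictionary $\mathcal D$ consists of all products of at most $4\kappa+20$ basic functions, including the constant $1$.

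**Iteration.** Start from zero predictors. In each round, update all three by Lemma A.3, using these functions:

- for $\bar G$, the dictionary $\mathcal D$;
- for $G$, the members of $\mathcal D$ multiplied by the indicator of each value of $R$;
- for $F$, the members of $\mathcal D$ with any two arguments frozen at a pair of *anchors*. Polynomially many anchor pairs are freshly drawn from $P\otimes P$ in every round.

The predictors remain efficiently computable. An evaluation only calls earlier predictors on points, or triples of points, taken from the input and the anchors. We tabulate these polynomially many values round by round.

Run $t=6H^2/\epsilon^3$ rounds with tolerance $\tau=\epsilon^4/t$. The three losses initially sum to at most $3H^2$ and are nonnegative. By Lemma A.3, the largest squared correlation of a residual with one of its test functions averages at most $\epsilon^3$ over the rounds. Return the predictors from the start of a uniformly random round. With probability $1-O(\epsilon)$, all their correlations are at most $\epsilon$.

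**Optimality conditions.** Let $U_1,U_2,U_3$ be the optimal orthogonal maps in the three losses. Define
$$f=T^{-1/2}U_1F,\qquad (g_{\mathbf k,R})_{\mathbf k}=(T^{-1/2})^{\otimes3}U_2G(\cdot,R),\qquad \bar g=U_3\bar G.$$
These functions are used only in the analysis, and all are $\lesssim1$.

Call $\phi$ *admissible* if it is a linear combination of members of $\mathcal D$ whose absolute coefficients have sum $\lesssim1$. The coefficients may depend on unknown quantities. For admissible $\phi$,
$$\Big|\int(h_{\mathbf k,R}-g_{\mathbf k,R})\phi\,dQ\Big|\lesssim\epsilon,\qquad\Big|\int(\bar h-\bar g)\phi\,dQ\Big|\lesssim\epsilon.\tag{7}$$

The new anchors are independent of the current predictors. With enough anchors, Hoeffding's inequality shows that, with probability $1-\epsilon$,
$$\mathbb E_{z,z'\sim P}\Big|\int(p_k-f_k)\,\phi(\cdot,z,z')\,dP\Big|\lesssim\epsilon$$
for all $k$, all $\phi\in\mathcal D$, and each position of the free argument. Replace the three factors of $p_{\mathbf k}$ one at a time. For admissible $\phi$ of three variables or of one variable, respectively, we obtain
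$$\Big|\int(p_{\mathbf k}-f_{\mathbf k})\phi\,dP^3\Big|\lesssim\epsilon,\qquad\Big|\int(p_k-f_k)\phi\,dP\Big|\lesssim\epsilon.\tag{8}$$

### A.4 Verifying That the Predictor Is the Posterior

**Step 1: Factorization.** Let $R\in\{R_0,R_\ell\}$. This is a permutation, so $h_{\mathbf k,R}=\bar h\cdot(p_{\mathbf k}\circ R)$. Take $\phi=g_{\mathbf k,R}-\bar g\cdot(f_{\mathbf k}\circ R)$. By (7), (8) and (7) again, the four integrals
$$\int g_{\mathbf k,R}\phi\,dQ,\quad\int(p_{\mathbf k}\circ R)\phi\,dP^3,\quad\int(f_{\mathbf k}\circ R)\phi\,dP^3,\quad\int\bar g\,(f_{\mathbf k}\circ R)\phi\,dQ$$
differ by $\lesssim\epsilon$. This proves the first bound below. The second follows by testing $\bar h-\bar g$ against $\mathbf 1\{|\bar g|\le\epsilon^{1/8}\}$:
$$\|g_{\mathbf k,R}-\bar g\,(f_{\mathbf k}\circ R)\|_{L^2(Q)}\lesssim\epsilon^{1/2},\qquad P^3(|\bar g|\le\epsilon^{1/8})\lesssim\epsilon^{1/8}.\tag{9}$$

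**Step 2: Identities pass to the predictors.** Let $h,h'$ be two of the functions $h_{\mathbf k,R}$, with predictors $g,g'$. Let $\theta$ be a product of at most six basic indicators, and let $r$ be admissible of degree at most $2\kappa+1$ in the basic functions. Then
$$\|\theta(h'-rh)\|_{L^1(Q)}\lesssim\epsilon\quad\Longrightarrow\quad\|\theta(g'-rg)\|_{L^2(Q)}\lesssim\epsilon^{1/2}.\tag{10}$$
Indeed, put $\phi=\theta(g'-rg)$ and apply (7) to $\phi$ and $r\phi$. It follows that $\int\phi^2dQ$ differs from $\int\phi\,(h'-rh)\,dQ$ by $\lesssim\epsilon$.

Fix $k\ne l$, and set $\mathbf k=(k,l,l)$ and $\psi=P_k/P_l$. Let $\xi_j$ be the first entry of $R_jZ$. Write $\psi_j=\psi(\xi_j)$ and $g_j=g_{\mathbf k,R_j}$. By (6),
$$h_{\mathbf k,R_j}=\psi_j\,P_l^{\otimes3}/Q.$$

In the coordinates $u=A_{E_k}(x-c_{E_k})$, the outer inclusion in (5) gives
$$\log P_k(x)=\text{const}-\tfrac12|V_ku+v_k|^2,\qquad\|V_k\|,\ |v_k|\le M.\tag{11}$$
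Let $\theta$ indicate that all three $z_i$ lie in $E_k\cap E_l$. The point $\xi_j$ is an affine combination of the $z_i$, with coefficients in $[-1,1]$ that change by at most $3/\ell$ per step. Where $\theta=1$, (11) therefore expresses $\log(\psi_{j+1}/\psi_j)$ as a quadratic in basic functions whose absolute coefficients sum to $O(m^2M^6/\ell)\le1/M$.

Let $r_j$ be the degree-$\kappa$ Taylor polynomial of the exponential, evaluated at this quadratic. Its absolute coefficients sum to at most $2$, and it is within $\epsilon$ of $\psi_{j+1}/\psi_j$ where $\theta=1$. Thus (10) yields
$$\Big\|\theta\Big(g_{j+1}-\frac{\psi_{j+1}}{\psi_j}g_j\Big)\Big\|_{L^1(P^3)}\lesssim\epsilon^{1/2}.\tag{12}$$

**Step 3: Chaining.** We have the identity
$$g_0-\frac{\psi_0}{\psi_\ell}g_\ell=-\sum_{j<\ell}\frac{\psi_0}{\psi_{j+1}}\Big(g_{j+1}-\frac{\psi_{j+1}}{\psi_j}g_j\Big).\tag{13}$$
It is useful on the set $\mathcal A=\{Z:\psi_0/\psi_j\le\epsilon^{-1/8}\text{ for all }j\}$. By (6),
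$$\int\frac{\psi_0}{\psi_j}\,dP_{(l,k,k)}=\int\frac{P_l(\xi_j)}{P_k(\xi_j)}\,dP_k^{\otimes3}=1.$$
Markov's inequality therefore gives, whatever the overlap of the two classes,
$$P_{(l,k,k)}(\mathcal A^c)\le\ell\,\epsilon^{1/8}.\tag{14}$$

Put $a=p_lf_k$ and $a'=p_kf_l$, and define
$$\Xi=p_{(l,k,k)}\Big(f_{\mathbf k}-\frac{\psi_0}{\psi_\ell}\,f_{\mathbf k}\circ R_\ell\Big)=\big[a(z_1)a'(z_2)-a'(z_1)a(z_2)\big]\,a'(z_3).$$
The second expression shows that $|\Xi|\lesssim1$. We claim that
$$\|\Xi\|_{L^1(P^3)}\lesssim\epsilon^{1/8}.\tag{15}$$

By (8), $\int_{E_k^c}f_k^2\,dP\lesssim\epsilon+P_k(E_k^c)\lesssim\epsilon$, and likewise for $l$. Hence $a$ and $a'$ have $L^1(P)$ norm $\lesssim\epsilon^{1/2}$ outside $E_k\cap E_l$. The set $\{\theta=0\}$ thus contributes $\lesssim\epsilon^{1/2}$ to (15). By (9), the set $\{|\bar g|\le\epsilon^{1/8}\}$ contributes $\lesssim\epsilon^{1/8}$.

On the rest of $\mathcal A$, combine (9), (12) and (13), and divide by $\bar g$. The contribution is $\lesssim\epsilon^{1/2-1/8-1/8}$. This bounds the integral over $\mathcal A$.

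Swapping $z_1$ and $z_2$ preserves $|\Xi|$, so the same bound holds on the swapped set $\mathcal A'$. Outside $\mathcal A\cup\mathcal A'$, (14) bounds the integral of $|a(z_1)a'(z_2)a'(z_3)|$, and its swapped version bounds the other term. This proves (15).

**Step 4: Identifying the posterior.** Let $W=\|a\otimes a'-a'\otimes a\|_{L^1(P\otimes P)}$. Then (15) reads $W\|a'\|_1\lesssim\epsilon^{1/8}$. Since $W\lesssim\|a'\|_1$, we get $W\lesssim\epsilon^{1/16}$.

Put $\phi=f_kf_l$ and $\lambda=\int\phi^2dP$. By (8), both $\int a\phi\,dP$ and $\int a'\phi\,dP$ differ from $\lambda$ by $\lesssim\epsilon$. Integrating $a\otimes a'-a'\otimes a$ against $\phi$ in its second variable gives
$$\lambda\,\|a-a'\|_1\lesssim\epsilon^{1/16}.$$
By Cauchy–Schwarz and (8),
$$\|a\|_1^2\le\int p_lf_k^2\,dP\lesssim\Big|\int\phi f_k\,dP\Big|+\epsilon\lesssim\lambda^{1/2}+\epsilon.$$
The same bound holds for $a'$, so $\|a-a'\|_1^4\lesssim\lambda+\epsilon$. Multiplying by $\|a-a'\|_1$ gives
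$$\|p_lf_k-p_kf_l\|_1\lesssim\epsilon^{1/80}.$$

Now sum over $l$ with weights $w_l$. We have $\sum_lw_lp_l=1$. Moreover, $\|1-\sum_lw_lf_l\|_2^2\lesssim\epsilon$, as we see by using this difference as the test function in (8). Therefore
$$\|f_k-p_k\|_{L^1(P)}\lesssim\epsilon^{1/80}\qquad\text{for every }k.\tag{16}$$
For large $\kappa$, this proves (3) with $L=T^{-1/2}U_1$.

**Remark A.2.** Steps 1–4 also prove (3) for binary features that are independent within each class and have probabilities in $[1/N,1-1/N]$. Take $\ell=m$, and let $R_j$ cyclically permute the first $j$ coordinates among the three points. Then (6) holds, and $\psi_{j+1}/\psi_j$ is exactly a polynomial in two bits, with coefficients $N^{O(1)}$. Use the bits as basic functions, take $\theta=1$, and omit the cover and the shear.

### A.5 Constructing the Next Cover

**Step 1: Estimating derivatives.** Where $\iota_{E_l}=1$, (11) expresses $\log P_l(z_1+\eta d)-\log P_l(z_1)$ as a quadratic in basic functions whose absolute coefficients sum to at most $1/M$. On this set, let $r_l$ be the degree-$\kappa$ Taylor approximation of its exponential. Elsewhere, let $r_l=1$. Then $r_l$ is admissible, and
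$$(r_l-1)/\eta=\iota_{E_l}\,\partial_d\log P_l(z_1)+O(1/M).$$

If $\chi=1$ and $\iota_{E_l}=0$, neither $z_1$ nor $z_1+\eta d$ lies in $E_l$. For $k_1=l$, both $h_{\mathbf k,S}$ and $h_{\mathbf k,R_0}$ have $Q$-integral at most $e^{-N}$ over this set. Hence (10) applies to $\chi(h_{\mathbf k,S}-r_{k_1}h_{\mathbf k,R_0})$.

Combine its conclusion with (9), (16) and Markov's inequality, and take $\kappa$ large. Outside a set of $P^3$-probability $1/M$, the condition $\chi=1$ implies, for all $\mathbf k$,
$$\frac{g_{\mathbf k,S}-g_{\mathbf k,R_0}}{\eta\,\bar g}=\zeta_{k_1}\,p_{k_2}(z_2)\,p_{k_3}(z_3)+O(N^3/M),\qquad\zeta_l=\iota_{E_l}\frac{\partial_dP_l(z_1)}{P(z_1)}.$$
Recall that $1\le|p|\le N$ and $N^{-1}I\preceq T\preceq I$. The computable statistic
$$D(Z)=\frac{|G(Z,S)-G(Z,R_0)|}{\eta\,|\bar G(Z)|}$$
then satisfies
$$N^{-2}|\zeta|-1\le D(Z)\le N^2|\zeta|+1.\tag{17}$$
We *accept* $Z$ if $\chi=1$ and $D(Z)\le N^{48}$. Each of the next two claims fails with probability $O(N^{-10})$ for a random labeled triple.

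**Step 2: Triples from one class $k$ are accepted.** Consider a listed $E$, and put $\varrho=\|A_E\Sigma_k^{1/2}\|$. If $\varrho\le M^{3/2}$, then $|A_Ed|\le M^2$ whenever $|d|_k\le N$. Otherwise, every translate of $E$ lies in a slab of $P_k$-mass at most $M^{-3/2}$. A union bound over the list shows that $\chi=1$ with the required probability.

Choose coordinates in which $P_k$ is standard, and put $q=\log(P_l/P_k)$. For a quadratic $q$ we have $\mathbb E|\nabla q|^2\le2\|q\|_2^2$. The inequality of Carbery & Wright (2001) gives $\Pr(|q|<t\|q\|_2)=O(\sqrt t)$. Also $\mathbb Ee^q=1$. Thus, outside probability $O(N^{-11})$, at the point $z_1$,
$$e^q\le N^{11},\qquad|\nabla q|\le N^6\|q\|_2\le N^{30}|q|,\qquad|z_1|,\,|d|\le N.$$
In particular $|q|e^q\le N^{12}$. Since $P\ge P_k/N$,
$$|\zeta_l|\le Ne^q\,|\nabla q-z_1|\,|d|\le2N^{44}.$$
A union bound over $l$ and (17) prove the claim.

**Step 3: If $z_1$ has class $k$ and $Z$ is accepted, then $|d|_k\le N^{71}$.** Given $d$, the variable $\partial_d\log P_k(z_1)$ has law $\mathcal N(0,|d|_k^2)$. Also $P_k(p_k<t)\le t$. With the required probability, $z_1\in E_k$, so acceptance gives $\iota_{E_k}=1$ and $|\zeta_k|\ge N^{-20}|d|_k$. The claim follows from (17).

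**Step 4: The ellipsoids.** Draw $N^2$ points $z_1$ from $P$, and for each of them draw $N^4$ pairs $(z_2,z_3)$. Steps 2 and 3 hold for all these triples with probability $1-O(N^{-4})$. For each $z_1$, let $\widehat\Sigma$ be the sum of $dd^\top$ over its accepted triples.

Except with exponentially small probability, every class $k$ occurs among the points $z_1$, and each such point has at least $N^2/2$ pairs from its own class. Their differences are independent $\mathcal N(0,2\Sigma_k)$ vectors, and all are accepted. Gaussian covariance concentration and Step 3 give
$$\Sigma_k\preceq\widehat\Sigma\preceq N^{146}\,\Sigma_k.$$
We may also assume $z_1\in\mathcal B_k(N)$. The ellipsoid $\{x:|\widehat\Sigma^{-1/2}(x-z_1)|\le2N\}$ then contains $\mathcal B_k(N)$ and lies in $\mathcal B_k(3N^{74})\subseteq\mathcal B_k(M/2)$. This completes the proof of Proposition A.1. □

### A.6 Lemma

For a vector-valued target $h$ and a probability measure $\nu$, define $\mathrm{loss}(F)=\min_U\|h-UF\|_{L^2(\nu)}^2$, where $U$ ranges over orthogonal matrices.

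**Lemma A.3 (Regression up to rotation).** *Let $|h|\le H$, let $\Phi$ have coordinates in $[-1,1]$, and put $A=\int h\Phi^\top d\nu$. Suppose we can sample from $\nu$ and can draw random matrices with entries in $[-1,1]$ and mean $A^\top A$. Let $F=C_0\Phi$ satisfy $|F|\le H$, and let $U$ attain its loss. At a cost polynomial in the dimensions, $H$, $\|C_0\|_F$ and $1/\tau$, we can compute a function $F'$ of $\Phi$ with $|F'|\le H$ such that, with probability $1-\tau$,*
$$\mathrm{loss}(F')\le\mathrm{loss}(F)-\max_i\Big|\int(h-UF)\Phi_i\,d\nu\Big|^2+\tau.$$

*Proof.* Let $c=\int(h-UF)\Phi_i\,d\nu$ for the maximizing $i$. The predictor $UF+c\Phi_i$ has squared error at most $\mathrm{loss}(F)-|c|^2$. Its coefficient matrix has Frobenius norm at most $H'=\|C_0\|_F+2H$.

Put $\lambda=\tau/(2H'^2)$ and $V=\int\Phi\Phi^\top d\nu$. The squared error of the ridge predictor $A(V+\lambda I)^{-1}\Phi$ is larger by at most $\tau/2$.

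Estimate $V$ and $X=A^\top A$ by sample means. Choose $\widehat A$, of the same shape as $A$, so that $Y=\widehat A^\top\widehat A$ is nearest to the estimate of $X$ in Frobenius norm. This is a truncated eigendecomposition, and it at most doubles the estimation error. Then
$$\min_{U'}\|A-U'\widehat A\|_F^2=\operatorname{tr}X+\operatorname{tr}Y-2\|Y^{1/2}X^{1/2}\|_*\le\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_*.$$
Here $\|\cdot\|_*$ is the nuclear norm, and the last step is the inequality of Powers & Størmer (1970).

With polynomially many samples, $U'\widehat A(\widehat V+\lambda I)^{-1}\Phi$ therefore has squared error within $\tau/2$ of the ridge predictor. Let $F'$ be the projection of $\widehat A(\widehat V+\lambda I)^{-1}\Phi$ onto the ball of radius $H$. This projection commutes with $U'$ and cannot increase the distance to $h$. □

## B FROM THE EMBEDDING TO PERFECT RECOVERY

### B.1 Clustering a Sample

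Draw $N^{10}$ uniform *seed* nodes, counted among the draws of A.2. Since $1-\sum_k(w_kp_k)^2\le2(1-\max_kw_kp_k)$,
$$\sum_kw_k\,\mathbb E_{P_k}[1-w_kp_k]\le2\,\mathrm{err}_{\rm f}.\tag{18}$$
Also $|p-e_k/w_k|\le2N(1-w_kp_k)$. By (3), (18) and Markov's inequality, with probability $1-O(1/N)$ every seed of every class $k$ satisfies $|LF-e_k/w_k|\le N^{-2}$.

Seeds of the same class then have $F$-values within $2N^{-2}$ of each other. Seeds of different classes are at least $N^{-1/2}$ apart. Thresholding at $1/N$ recovers their partition.

### B.2 Classifying All Nodes

Let $\widehat w_k$ and $\widehat P_k$ be the empirical proportions and fitted Gaussians of the *true* seed classes. They agree with the algorithm's fits when B.1 succeeds, and they are independent of all other nodes' features.

With probability $1-O(1/N)$, we have $\widehat w_k/w_k\in[1/2,2]$, and the whitened means and covariances have error at most $N^{-3}$. Then $\widehat P_k/P_k\in[1/2,2]$ on $\mathcal B_k(N)$. Since $N\ge\log n$, the complement of this set has mass at most $n^{-10}$ under both distributions.

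Apply Markov's inequality to $\widehat P_l\mathbf 1_{\mathcal B_l(N)^c}/P_{y_v}$. With probability $1-O(1/N)$, all non-seed nodes $v$ and all $l$ satisfy
$$\widehat P_{y_v}(x_v)\ge\tfrac12P_{y_v}(x_v),\qquad\widehat P_l(x_v)\le2P_l(x_v)+n^{-6}P_{y_v}(x_v).\tag{19}$$
Keep the seed labels, and elsewhere set $\widehat y_v=\arg\max_k\widehat w_k\widehat P_k(x_v)$. By (19), an error at $v$ requires $w_lP_l(x_v)\ge w_{y_v}P_{y_v}(x_v)/32$ for some $l\ne y_v$. It therefore requires
$$1-w_{y_v}p_{y_v}(x_v)\ge1/33.\tag{20}$$
By (18), the expected number of nodes satisfying (20) is at most $66n\,\mathrm{err}_{\rm f}$. This proves Theorem 4.3(2). □

### B.3 Proof of Theorem 4.4

Take $c$ sufficiently small in terms of $\alpha$. The assertions in Steps 1–3 hold with probability $1-o(1)$.

**Step 1: Definiteness.** We have $w_k/\pi_k\in[1/2,2]$, and all degrees are at most $n^{2c}$. Let $\mathcal F$ consist of the endpoints of two-step paths, and put $D_w=\operatorname{diag}(w)$.

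Given the labels, the matrix counting these pairs by class has mean $n^3D_wBD_wBD_w$, up to $O(n^2\beta^2)$ per entry. Only paths that share an edge are dependent, so each entry has variance
$$O(n^3\beta^2+n^4\beta^3)=O(n^{1+3c}).$$
By Chebyshev's inequality, the count matrix is within $n^{0.6}$ of $n^3D_wBD_wBD_w$ in operator norm.

The latter matrix has least eigenvalue at least $n^{3-5c}\beta^2/8\ge n^{1-7c}/8$, and the sum of its entries is at most $n^3\beta^2$. Hence $J\succeq n^{-6c}I$ for large $n$. The degree bound gives $n_{\rm eff}\ge\sqrt n$. By (2), Appendices A, B.1 and B.2 apply with $N=\lceil n^{10c}\rceil$.

**Step 2: Preliminary labels.** By (18) and (20), $\widehat y$ makes at most $n^{1-\alpha/2}$ errors. The first $\lceil\pi_{\min}^{-1}\log n\rceil$ training nodes meet every class. By exchangeability and the same bounds, none of them is misclassified. The first training node of each class therefore names its cluster correctly.

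Given the labels, $\widehat y$, defined through the true seed classes, is independent of the edges. A given node has $r$ or more mislabeled neighbors with probability at most $(n^{1-\alpha/2}\beta)^r$. Hence no node has more than $\lceil6/\alpha\rceil$ of them.

Let $\widehat B$ be the matrix of empirical edge densities between the classes of $\widehat y$. The true block counts have means $\Omega(n^{1-3c})$ and relative fluctuations at most $n^{-1/3}$. Mislabeled nodes change them by $O(n^{1-\alpha/2+2c})$, and change the class sizes by at most $n^{1-\alpha/2}$. Thus $\widehat B_{kl}/B_{kl}=1+O(n^{-\alpha/3})$.

**Step 3: Rescoring.** The likelihood of the edges at $v$ under label $k$ is
$$Y_{v,k}=\prod_{u\sim v}B_{ky_u}\prod_{u\not\sim v,\ u\ne v}(1-B_{ky_u}).$$
Define $\widehat Y_{v,k}$ in the same way from $\widehat B$ and $\widehat y$. By Step 2,
$$|\log(\widehat Y_{v,k}/Y_{v,k})|\le\lceil6/\alpha\rceil\log\Lambda+o(1).$$
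Markov's inequality also gives $Y_{v,l}\le n^3Y_{v,y_v}$ for all $v$ and $l$.

Keep the seed and training labels. Give every other node the label maximizing $\widehat w_k\widehat P_k(x_v)\widehat Y_{v,k}$. By (19), an error at $v$ implies that, for some $l\ne y_v$,
$$\pi_lP_l(x_v)Y_{v,l}\ge\gamma\,\pi_{y_v}P_{y_v}(x_v)Y_{v,y_v},$$
where $\gamma=\gamma(\alpha,\Lambda)\in(0,1]$. In other words, another labeling has posterior probability at least $\gamma$ times that of the true labeling. Call this event $\mathcal U$.

**Step 4: Comparison with the optimum.** Given all observed data, let $1-\delta$ be the largest posterior probability of a labeling, so that $\mathbb E\delta=\mathrm{fail}^*$. If $\delta<\gamma/2$, then $\mathcal U$ can occur only when the true labeling is not the most probable one. This has conditional probability $\delta$. Otherwise, the conditional probability of $\mathcal U$ is at most $1\le2\delta/\gamma$. Hence $\Pr(\mathcal U)\le2\,\mathrm{fail}^*/\gamma$. □

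## C PROOF OF THEOREM 5.1

Let $H_i$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$, and let $t_1,\dots,t_K$ be the zeros of $H_K$. We use two classical facts about Gaussian quadrature (Szegő, 1975):

- the zeros satisfy $|t_k|\le2\sqrt K$ and are $\Omega(K^{-1/2})$ apart;
- with $w_k=1/\sum_{i<K}H_i(t_k)^2$, the matrix $(\sqrt{w_k}H_i(t_k))_{k\le K,\,i<K}$ is orthogonal.

We also use Cramér's inequality, $H_i(t)^2\le2e^{t^2/2}$. It gives $w_{\min}\ge m^{-3}$.

**Construction.** Define
$$J_{kl}=w_kw_l\Big(1+w_{\min}\sum_{i=1}^{K-1}H_i(t_k)H_{K-i}(t_l)\Big).$$
By Cauchy–Schwarz the entries are nonnegative. By orthogonality the marginals are $w$, and the singular values are at least $w_{\min}^2$.

Put $\rho=\sqrt{1-m^{-2}}$. For a unit vector $v$, let
$$P_k=\mathcal N(\rho t_kv,\ I-\rho^2vv^\top).$$
These classes have standard deviation $1/m$ along $v$, so the spacing of the zeros gives $\mathrm{err}_{\rm f}\le e^{-m}$. Let $v$ range over $\lfloor2^{m^{1/4}}\rfloor$ unit vectors whose pairwise inner products are at most $m^{-1/4}$ in absolute value. Random vectors have this property with high probability.

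**Correlations.** Relative to $\mathcal N(0,I_{2m})$, the pair distribution has density
$$1+\Delta_v=\sum_{i,j}c_{ij}H_i(v^\top x)H_j(v^\top x'),\qquad c_{ij}=\rho^{i+j}\sum_{k,l}J_{kl}H_i(t_k)H_j(t_l).$$
Orthogonality gives $c_{ij}=0$ for $0<i+j<K$. Cramér's inequality gives $\sum c_{ij}^2\le4e^{4K}m^4\le m^9$. Hence $\|\Delta_v\|^2\le m^9$, and for $v\ne v'$,
$$|\langle\Delta_v,\Delta_{v'}\rangle|=\Big|\sum_{i+j\ge K}c_{ij}^2(v^\top v')^{i+j}\Big|\le m^{9-K/4}.$$

**Queries.** Put $\tau=m^{-K/10}$. Suppose the mean of a query differs from its standard Gaussian mean by more than $\tau$ for $r$ directions. Cauchy–Schwarz, applied to a signed sum of their $\Delta_v$, gives
$$r^2\tau^2\le rm^9+r^2m^{9-K/4}.$$
For large $m$, this forces $r\le m^K$.

Answer every query with its standard Gaussian mean. These answers are valid for all but $2^{m^{1/5}}m^K$ directions, which is an $o(1)$ fraction of the family. □
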